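# Heteroscedastic regression with U-shaped errors: minimax rates, elbows and the effect of the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating $m$ at a point in the model $Y=m(X)+\sigma(X)\epsilon$ with a scalar covariate. Here $m$ is $\beta$-Hölder, the unknown scale $\sigma$ is $\alpha$-Hölder and bounded away from zero, and $\alpha<\beta$ are known. The symmetric error density behaves like $(1-y^2)^{\gamma-1}$ on $(-1,1)$, with $0<\gamma<2$. The exponent obtained by averaging local midranges is optimal exactly when $\gamma\ge 1-1/\{2\min(\alpha,1)\}$. Below this threshold, a polynomially faster rate is attained by a modal fit to weighted means of nearby responses that alternate between the two edges of the data. If $\alpha>1/2$ and $\gamma$ is small, a random design is polynomially better than the equispaced design. For integer $\alpha$, the equispaced exponent has at least $\alpha+1$ elbows. Our upper and lower bounds agree up to constants, except at finitely many values of $\gamma$, where they differ by a factor $\log n$.

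**Keywords:** nonparametric regression; heteroscedasticity; irregular errors; minimax rate; random design

## 1. Introduction

Suppose that we observe

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the regression function $m$ has smoothness $\beta$, the scale function $\sigma$ has smoothness $\alpha$, and the errors are symmetric about 0. Both functions are unknown, and the aim is to estimate $m(x_0)$.

Non-normal errors allow improvements on local least squares. Kai, Li, and Zou (2010) used composite quantile losses for this purpose. Zheng, Gallagher, and Kulasekera (2013) combined quantile losses with the squared loss through estimated weights. They asked whether the gain survives heteroscedasticity, and found that it does. Jin, Su, and Xiao (2015) and Young, Shah, and Samworth (2026) matched the local likelihood estimator under regularity conditions. All these results improve the constant in the classical rate $n^{-\beta/(2\beta+1)}$.

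For short-tailed errors the rate itself can be improved. A sign of this appears in the simulations of Zheng et al. (2013), where the gain under uniform errors keeps growing with the number of quantiles. The basic examples are the symmetric beta densities, proportional to $(1-y^2)^{\gamma-1}$. They include the uniform law ($\gamma=1$) and the arcsine law ($\gamma=1/2$), are U-shaped for $\gamma<1$, and arise as the laws of filtered telegraph noise (Wonham and Fuller 1958). If $\gamma<2$ and $\sigma$ is constant, boundary methods give the rate $n^{-\beta/(1+\beta\gamma)}$ (Hall and Van Keilegom 2009; Müller and Wefelmeyer 2010; Jirak, Meister, and Reiß 2014). Fast rates have also been attained adaptively for identically distributed log-concave errors in location and linear models (Compton and Valiant 2025; Compton and Schramm 2026; Wang and Gao 2026). These papers do not give the optimal rate in (1) when $\alpha<\beta$, so that both boundaries $m\pm\sigma$ are rougher than $m$.

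There is a natural guess. One can estimate both boundaries on cells of length $b=n^{-1/(1+\alpha\gamma)}$, with error $b^\alpha$, and take their midpoint. By symmetry the errors of the midpoints average out. Balancing $b^\alpha(b/h)^{1/2}$ against the bias $h^\beta$ in a window of length $h$ gives $n^{-\nu_0}$, where

$$\nu_0=\frac{\beta(2\alpha+1)}{(2\beta+1)(1+\alpha\gamma)}.\tag{2}$$

In this paper, we show that this guess fails for strongly U-shaped errors. We find the minimax exponent for all $0<\alpha<\beta$ and $0<\gamma<2$, under both random and equispaced designs. It equals $\nu_0$ if and only if

$$\gamma\ge\gamma_c:=1-\frac1{2\min(\alpha,1)}.$$

Below $\gamma_c$, the rate is set by rare groups of nearby observations that lie very close to opposite boundaries. Although the boundaries are not known accurately enough to recognise these groups individually, their information can be recovered. As a result, the minimax exponent of the regression function can depend on the design. A random design supplies extremely close pairs. An equispaced design does not, and our estimator then uses groups of three, four or more observations.

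Close pairs are known to make random designs better for estimating the *variance* (Robins, Li, Tchetgen, and van der Vaart 2008; Shen, Gao, Witten, and Han 2020; compare Wang, Brown, Cai, and Levine 2008). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026) improve such pairs by a polynomial correction at a coarser scale. We borrow both ideas. We also use the envelope estimator of Jirak et al. (2014), modal regression (Lee 1989) and a redescending score (Hampel 1974). The main new tool is the interpolation bound in Lemma A.3, which shows that no other configuration of observations improves the exponent.

## 2. The alternating mean estimator

We first fix notation. Let $\mathcal P$ be the polynomials of degree at most $p=\lceil\beta\rceil-1$. The *window* $H$ is an interval of length $h$ centred at $x_0$, divided into *cells* $B$ of length $b$. We write $\|\cdot\|$ and $\|\cdot\|_B$ for the supremum norms on $H$ and $B$, and $\bar P_B$ for the average of $P$ over $B$.

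Split the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$ according to $i$ modulo 3. The third part is needed only in Section 3.4. In the random design we keep only a Poisson number, with mean $n/6$, of the observations in $\mathcal D_2$, so that disjoint intervals carry independent data. The probability that too few observations are available tends to 0, and we ignore this event.

We begin with the estimator behind (2). On each cell, let $\hat U_B\in\mathcal P$ minimise $\bar P_B$ subject to $P(X_i)\ge Y_i$ for all observations of $\mathcal D_1$ in $B$. Define the lower envelope $\hat L_B$ symmetrically. These are the two extreme regression quantiles. On $B$, put

$$\tilde m=(\hat U_B+\hat L_B)/2,\qquad \tilde\sigma=(\hat U_B-\hat L_B)/2,$$

and let $Z_B$ be the average of $\tilde m$ over $B$. The *averaging estimator* is the value at $x_0$ of the solution of

$$\min_{P\in\mathcal P}\sum_{B\subset H}(Z_B-\bar P_B)^2.\tag{3}$$

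To improve on it, note that if two close observations have errors near $+1$ and $-1$, then $\sigma$ almost cancels from their mean. Divided differences extend this cancellation to any order $j\ge1$.

Divide each cell into equal half-open intervals $I$ whose length is of order $u$. A *cluster* $z=(z_0<\dots<z_j)$ in $I$ is a set of design points of $\mathcal D_2$, defined as follows.

* In the random design, $j=1$. A cluster consists of one point in the first third of $I$ and one in the last third.
* In the equispaced design, we take $|I|\ge9(j+1)/n$ and group the points in the first third into disjoint runs of $j$ consecutive points, discarding any remainder. A cluster consists of one run and one point in the last third.

Let

$$c_l\propto\prod_{i\ne l}(z_l-z_i)^{-1},\qquad \sum_{l=0}^j|c_l|=1,\qquad \operatorname{sgn}c_l=(-1)^{j-l}.\tag{4}$$

Writing $Y(z_l)$ for the response at $z_l$, define for $\zeta=\pm1$ the residual

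$$e_{z,\zeta}(P)=\sum_{l=0}^j|c_l|\{Y(z_l)-P(z_l)\}-\zeta\sum_{l=0}^jc_l\tilde\sigma(z_l).\tag{5}$$

We call $(z,\zeta)$ *alternating* if $\zeta c_l\{Y(z_l)-\tilde m(z_l)\}>0$ for all $l$. Given a resolution $w$ and constants $A,R\ge1$ and $Q>A+2R$, we proceed in two steps.

*Step 1.* Choose $\tilde P\in\mathcal P$ to maximise $M(P)$, the number of intervals $I$ that contain an alternating $(z,\zeta)$ with $|e_{z,\zeta}(P)|\le Aw$.

*Step 2.* Choose $\hat P\in\mathcal P$ to minimise $\sum_{z,\zeta}\rho\{e_{z,\zeta}(P)/w\}$ subject to $\|P-\tilde P\|\le Rw$. The sum is over all clusters and both signs. The loss $\rho$ is even and continuously differentiable, and on the positive axis

$$\rho''=1_{[0,A+2R]}-\frac{A+2R}{Q}\,1_{[Q,2Q]}.$$

The *alternating mean estimator* is $\tilde P(x_0)$ if Step 2 is omitted, and $\hat P(x_0)$ otherwise. The tuning is given in Section 3.4.

## 3. Asymptotic properties

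### 3.1. *Regularity conditions*

Let $\mathcal H(s,L)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last one being Hölder of order $s-\lceil s\rceil+1$ with constant $L$. We fix $x_0\in(0,1)$ and $L\ge2$, and assume the following.

(A) $m\in\mathcal H(\beta,L)$, $\sigma\in\mathcal H(\alpha,L)$ and $\sigma\ge1/L$, where $0<\alpha<\beta$.

(B) The errors are i.i.d. and independent of the design, with density $f(y)=(1-y^2)^{\gamma-1}f_0(y)$ on $(-1,1)$. Here $0<\gamma<2$, and $f_0$ is even, $L$-Lipschitz and takes values in $[1/L,L]$.

(C) The design is either *random*, meaning i.i.d. with a density in $[1/L,L]$ on $[0,1]$, or *equispaced*, meaning $X_i=i/n$.

If $\alpha\ge\beta$, both boundaries are $\beta$-smooth and the known boundary estimators apply directly. This is why we take $\alpha<\beta$.

We call $\delta_n$ the *minimax rate* if the following two statements hold. Estimators may be randomised.

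(U) For each $\tau>0$ there are a constant $C$ and estimators $\hat m$, tuned using only $\alpha,\beta,\gamma,L,\tau$ and the type of design, such that

$$\limsup_n\ \sup P\{|\hat m-m(x_0)|>C\delta_n\}\le\tau.$$

The supremum is over all $m$, $\sigma$, $f$ and design densities allowed by (A)–(C).

(L) For each allowed $f$ and design there is $c>0$ such that

$$\liminf_n\ \inf_{\hat m}\ \sup_{m,\sigma}P\{|\hat m-m(x_0)|\ge c\delta_n\}\ge1/3,$$

even if $\hat m$ may depend on $f$ and on the design density.

### 3.2. *Asymptotic properties under a random design*

**Theorem 3.1** *Assume (A)–(C) with a random design. Let $\kappa=\min\{2,\ 2\gamma+1/\min(\alpha,1)\}$ and*

$$\nu=\frac{\kappa+1/\alpha}{(\kappa+1/\beta)(\gamma+1/\alpha)}.\tag{6}$$

*If $\gamma\ne\gamma_c$, the minimax rate is $\delta_n=n^{-\nu}$. If $\gamma=\gamma_c$, then (U) holds with $\delta_n$ and (L) holds with $\delta_n/\log n$.*

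For $\gamma\ge\gamma_c$ we have $\nu=\nu_0$, and for $\gamma<\gamma_c$ we have $\nu>\nu_0$.

*Example 3.1* If $1/2<\alpha\le1$ and $\gamma<\gamma_c$, then $\nu=2/(2\gamma+1/\alpha+1/\beta)$. This is the harmonic mean of the boundary exponents $\alpha/(1+\alpha\gamma)$ and $\beta/(1+\beta\gamma)$.

*Example 3.2* If $\alpha\ge1$, then $\gamma_c=1/2$. The elbow lies at the arcsine law, whatever the smoothness.

### 3.3. *Asymptotic properties under an equispaced design*

For $j=1,\dots,\lceil\alpha\rceil$, define

$$\alpha_j=\min(j,\alpha)-j+1,\qquad k_j=\gamma j+\frac{1+\gamma\min(j,\alpha)}{\alpha_j}.\tag{7}$$

Then $k_1=2\gamma+1/\min(\alpha,1)$, and $k_j\ge1+2\gamma j$ with equality for $j\le\alpha$. In particular, the $k_j$ are strictly increasing. Let $k(x)=k_j$ for $j-1<x\le\min(j,\alpha)$, and $k(x)=\infty$ for $x>\alpha$. Let $\omega>0$ be the unique solution of

$$\Phi(\omega)+\frac\omega\beta=\frac1\gamma\Big(\frac1\alpha-\frac1\beta\Big),\qquad\text{where }\ \Phi(x)=\int_0^x\min\{k(y),2\}\,dy.\tag{8}$$

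**Theorem 3.2** *Assume (A)–(C) with the equispaced design, and let*

$$\nu=\frac{\alpha(1+\gamma\omega)}{1+\alpha\gamma}.\tag{9}$$

*If no $k_j$ equals 2, the minimax rate is $\delta_n=n^{-\nu}$. Otherwise, (U) holds with $\delta_n$ and (L) holds with $\delta_n/\log n$.*

*Remark 3.1* Taking $k(x)\equiv k_1$ in (8) and (9) gives (6). We use this definition of $k$ for the random design, so that the two theorems can be proved together.

**Corollary 3.1** *In either design, $\nu>\nu_0$ if and only if $\gamma<\gamma_c$. The equispaced exponent never exceeds the random design exponent. It is strictly smaller if and only if $\gamma<\gamma_c$ and*

$$\gamma\min(\alpha,1)\Big(k_1+\frac1\beta\Big)<\frac1\alpha-\frac1\beta.$$

*For $\alpha>1/2$, this holds for all sufficiently small $\gamma$.*

**Corollary 3.2** *Let $\alpha$ be an integer. As a function of $\gamma$, the equispaced exponent has corners at $1/2$ and at points $1/2>\gamma_1>\dots>\gamma_\alpha>0$, where $\gamma_j$ is defined by $\omega=j$. For $\gamma\le\gamma_\alpha$,*

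$$\nu=\frac{\beta\{2\alpha+1-\gamma\alpha(\alpha+1)\}}{2\beta+1}.$$

### 3.4. *Bandwidth selection*

Put

$$b=n^{-1/(1+\alpha\gamma)},\qquad r=b^\alpha,\qquad N=nb=r^{-\gamma},\qquad h_n=\delta_n^{1/\beta}.$$

Equations (8) and (9) are equivalent to

$$\delta_n=rN^{-\omega},\qquad h_n/b=N^{\Phi(\omega)}.\tag{10}$$

We take $h=C_0h_n$, up to rounding, for a large constant $C_0$. If $k_1\ge2$, we use the averaging estimator.

If $k_1<2$, we use the alternating mean estimator. Let $\omega_0=\min[\omega,\sup\{x:k(x)<2\}]$. Take $j=1$ in the random design and $j=\lceil\omega_0\rceil$ in the equispaced design. Define $w$, $v$ and $u$ by

$$w=rN^{-\omega_0}=rN^{1-j}v^{\alpha_j},\qquad u=bv.\tag{11}$$

Then $\delta_n\le w\le r$ and $v\le1$. In the equispaced design, $v\ge1/N$. Step 2 is carried out only if $\omega_0<\omega$, in which case the design is equispaced and $u=1/n$.

These choices depend on the error law through $\gamma$, which can be estimated without changing the rate.

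**Theorem 3.3** *Assume (A)–(C). Let $\Gamma\subset(0,2)$ be a compact set that does not accumulate at $1/2$ from below. In either design, there is an estimator tuned using $\Gamma$ in place of $\gamma$ that satisfies (U), with $\delta_n=n^{-\nu}$, for every $\gamma\in\Gamma$.*

## 4. Numerical examples

Table 1 evaluates the exponents; it is not a simulation. In its last row, the equispaced estimator uses clusters of three observations.

Table 1. Exponents of $1/n$ in the rate of convergence.

| $(\alpha,\beta,\gamma)$ | Classical | Averaging, $\nu_0$ | Minimax, equispaced | Minimax, random | Constant $\sigma$ |
|---|---|---|---|---|---|
| $(1,2,1)$ | 2/5 | 3/5 | 3/5 | 3/5 | 2/3 |
| $(1,2,1/2)$ | 2/5 | 4/5 | 4/5 | 4/5 | 1 |
| $(1,2,1/4)$ | 2/5 | 24/25 | 1 | 1 | 4/3 |
| $(1,2,1/8)$ | 2/5 | 16/15 | 11/10 | 8/7 | 8/5 |
| $(2,4,1/8)$ | 4/9 | 16/9 | 13/7 | 28/15 | 8/3 |

## 5. Conclusion

Under (A)–(C), we have found how much of the gain from short-tailed errors survives an unknown scale function. When $\gamma<\gamma_c$, rare alternating clusters give a better exponent than the averaging calculation suggests, and the spacing of the design can change that exponent. We have not closed the logarithmic gap at the critical values of $\gamma$, which include the arcsine law when $\alpha\ge1$. We have also not treated adaptation to $\alpha$ and $\beta$, or the practical choice of the tuning constants.

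## Appendix 1. Upper bounds

The letters $c,C$ denote positive constants that do not depend on $n$, $m$ or $\sigma$. Let $P_0$ be the Taylor polynomial of $m$ at $x_0$, so that $P_0(x_0)=m(x_0)$ and $\|m-P_0\|\le Ch^\beta$.

We use two standard facts about a nonzero $D\in\mathcal P$ on an interval of length $h$ (Borwein and Erdélyi 1995, Chapter 5). Markov's polynomial inequality gives $\|D'\|\le2p^2\|D\|/h$. Remez's inequality implies that $\{|D|\le x\|D\|\}$ has measure at most $4hx^{1/(p+1)}$ for $0<x<1$.

Fix a large integer $J\ge4p^2$, depending only on $p$. The *parts* of an interval are its $J$ equal subintervals. We round $h$ so that each part of $H$ is a union of cells. Since $N$ is a positive power of $n$, with probability tending to 1 every part of every cell contains at least $cN$ points of $\mathcal D_1$. We condition on such a design for $\mathcal D_1$.

**Lemma A.1** *The envelopes exist, and $\|\tilde m-m\|_B+\|\tilde\sigma-\sigma\|_B\le CrG_B$, where $G_B\ge1$ and $P(G_B>1+t)\le2J\exp(-ct^\gamma)$ for $t>0$.*

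*Proof* Let $\Delta_B$ be the maximum, over the parts of $B$ and the two signs, of $\min_i(1\pm\epsilon_i)$. The minimum is over the points of $\mathcal D_1$ in the part. Put $G_B=1+\Delta_B/r$. The tail bound follows from (B) and $Nr^\gamma=1$.

Choose $P_1\in\mathcal P$ with $\|P_1-m-\sigma\|_B\le Cr$. If $P$ is feasible for the upper envelope, then $D=P-P_1$ is at least $-CrG_B$ at one point of each part. Hence $D\ge-CrG_B-2p^2\|D\|_B/J$ throughout $B$. By the equivalence of norms on $\mathcal P$,

$$\|D\|_B\le \frac{C_p}{b}\int_B|D|\le C_p\big(\bar D_B+2CrG_B+4p^2\|D\|_B/J\big).$$

For large $J$, this gives $\|D\|_B\le2C_p(\bar D_B+2CrG_B)$, so the minimum is attained. Since $P_1+Cr$ is feasible, any minimiser has $\bar D_B\le Cr$. The lower envelope is treated in the same way. ∎

*Proof of (U) when $k_1\ge2$* The number $Z_B$ is the mean of the optimal values of two linear programmes. As a function of the responses, it is odd and 1-Lipschitz in the maximum norm. It increases by $\bar P_B$ when $P\in\mathcal P$ is added to the responses. Therefore

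$$Z_B=\overline{(P_0)}_B+Z_B^\circ+O(h^\beta),$$

where $Z_B^\circ$ is computed from the responses $\sigma(X_i)\epsilon_i$. The $Z_B^\circ$ are independent and symmetric. Lemma A.1 with $m=0$ gives $E[(Z_B^\circ)^2]\le Cr^2$.

As $h/b\to\infty$, the normalised Gram matrix of (3), in the basis $\{(x-x_0)/h\}^i$, tends to a nonsingular limit. The estimator is thus a linear combination of the $Z_B$ that reproduces polynomials and has weights $O(b/h)$. Its mean squared error is at most $C(h^{2\beta}+r^2b/h)$. Since $\Phi(\omega)=2\omega$, this is $O(\delta_n^2)$ by (10). ∎

For the rest of this appendix, $k_1<2$. The chosen $j$ satisfies $1+2\gamma j\le k_j<2$, so

$$\gamma':=\gamma(j+1)<1.$$

Define $T$ on $(0,1]$ by $T(N^{-x})=N^{-\int_0^xk(y)\,dy}$, with $N^{-\infty}=0$. By (7),

$$T(N^{1-j}v^{\alpha_j})=N^{-(j-1)(1+\gamma j)}\,v^{\alpha_jk_j}.\tag{A1}$$

This holds for all $j\le\lceil\alpha\rceil$ and $1/N\le v\le1$ in the equispaced design, and for $j=1$ and $0<v\le1$ in the random design. Set

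$$w'=w(nu)^{j-1}=rv^{\min(j,\alpha)},\qquad \pi_n=(nu\,w^{\gamma j})(nu\,w'^{\gamma}),\qquad \lambda=h\pi_n/u.$$

Both factors of $\pi_n$ are at most $nbr^\gamma=1$. Substituting (11) and using (A1) gives $b\pi_n/u=T(N^{-\omega_0})=N^{-\Phi(\omega_0)}$. Together with (10), this yields

$$\lambda\asymp C_0N^{\Phi(\omega)-\Phi(\omega_0)}=C_0w^2/\delta_n^2\ge C_0.\tag{A2}$$

For a pair $(z,\zeta)$, put $V_l=1-\zeta\operatorname{sgn}(c_l)\epsilon(z_l)$ and $W_{z,\zeta}=\zeta\sum_lc_l\sigma(z_l)V_l$. Then (5) becomes

$$e_{z,\zeta}(P)=\sum_l|c_l|(m-P)(z_l)+\zeta\sum_lc_l(\sigma-\tilde\sigma)(z_l)-W_{z,\zeta}.\tag{A3}$$

**Lemma A.2** *Condition on $\mathcal D_1$ and on the design. Let $z$ be a cluster in a cell $B$ with $\|\tilde m-m\|_B\le1/(2L)$.*

*(a) We have $|c_l|\asymp1$ for $l<j$, $|c_j|\asymp(nu)^{1-j}$, and $|\sum_lc_l(\sigma-\tilde\sigma)(z_l)|\le CwG_B$.*

*(b) The law of $W_{z,\zeta}$, restricted to the event that $(z,\zeta)$ is alternating, has a density bounded by $C(nu)^{\gamma(j-1)}|y|^{\gamma'-1}$. Its unrestricted density is bounded by a sum of $2^{j+1}$ translates of this function.*

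*Proof* (a) The products in (4) have absolute values of order $n^{j-1}/u$ for $l<j$, and $u^{-j}$ for $l=j$. Since $nu\ge1$ when $j\ge2$, the claims about the weights follow. Also $|\sum_lc_lg(z_l)|\le Cn^{1-j}u\,|g[z_0,\dots,z_j]|$ for any function $g$, where the bracket denotes the divided difference.

Let $P_\sigma$ be a Taylor polynomial of $\sigma$ on $B$, of degree $\lceil\alpha\rceil-1$. By Lemma A.1 and Markov's polynomial inequality, the divided difference of $P_\sigma-\tilde\sigma$ is $O(G_Bb^{\alpha-j})$. That of $\sigma-P_\sigma$ is $O(b^{\alpha-j})$ if $j<\lceil\alpha\rceil$. If $j=\lceil\alpha\rceil$, it is a difference of two values of $\sigma^{(j-1)}/(j-1)!$ in $I$, divided by $z_j-z_0\asymp u$, and hence is $O(u^{\alpha-j})$. Finally, (11) gives $n^{1-j}u\max(b^{\alpha-j},u^{\alpha-j})=w$.

(b) Alternation forces $V_l<3/2$ for every $l$. On this event, $c_l\sigma(z_l)V_l$ has density at most $C|c_l|^{-\gamma}|y|^{\gamma-1}$. By scaling, the convolution of $|y|^{a-1}$ and $|y|^{a'-1}$ is a finite multiple of $|y|^{a+a'-1}$ whenever $a,a'>0$ and $a+a'<1$. This proves the first claim. The second follows in the same way from $f(y)\le C(|1-y|^{\gamma-1}+|1+y|^{\gamma-1})$. ∎

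The expected number of clusters in $I$ is at most $C(nu)^2$. Suppose that each $(z,\zeta)$ is assigned an interval $F$, depending only on $\mathcal D_1$ and the design. Lemma A.2(b) gives

$$E\,\#\{\text{alternating }(z,\zeta)\text{ in }I:W_{z,\zeta}\in F\}\le C\pi_nw^{-\gamma'}\sup_F\int_F|y|^{\gamma'-1}dy.\tag{A4}$$

If each $F$ has length at most $xw$, the expected count is at most $C\pi_nx^{\gamma'}$, even without the restriction to alternating pairs.

*Proof of (U) when $k_1<2$* By Lemma A.1, there is a constant $G$ such that the following holds with probability at least $1-\tau/6$ for large $n$: $\|\tilde m-m\|\le1/(2L)$, and the average of $G_B$ over each part of $H$ is at most $G$. Condition on such a $\mathcal D_1$. The data of $\mathcal D_2$ in different intervals $I$ are independent.

*The count at $P_0$.* At least half of the cells in each part have $G_B\le2G$. Call an interval in such a cell *good* if it contains a cluster for which, with $\zeta=1$, we have $V_l\le w$ for $l<j$ and $V_j\le w'$.

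The first third of $I$ contains a suitable run (a single point, if $j=1$) with probability at least $c\,nu\,w^{\gamma j}$. Independently, the last third contains a suitable point with probability at least $c\,nu\,w'^\gamma$. Here we used that both factors of $\pi_n$ are bounded. Thus $I$ is good with probability at least $c\pi_n$. By Chernoff's bound, with probability at least $1-Je^{-c\lambda}$,

$$\text{each part of }H\text{ contains at least }c_1\lambda\text{ good intervals}.\tag{A5}$$

The constants here do not depend on $C_0$.

Let $c_2=\min\{1-\gamma',1/(p+1)\}/2$. Using (A2), choose $C_0$ so large that

$$Je^{-c\lambda}\le\tau/6,\qquad c_1\lambda\ge4p,\qquad c_1c_2\lambda\ge4(p+2).$$

A cluster that makes its interval good is alternating for large $n$. By (A3), Lemma A.2(a) and $\delta_n\le w$, we can choose $A$ so that $\|m-P_0\|\le Aw$ and every such cluster has $|e_{z,1}(P_0)|\le Aw$. Then (A5) implies $M(P_0)\ge c_1\lambda$.

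*The count at distant polynomials.* Define $M'$ like $M$, with tolerance $2Aw$. Fix $P=P_0+D$ with $\|D\|=t\ge(R-1)w$, where $R$ is large. At most $2p$ intervals contain a point at which $|D|=\sqrt{tw}$. Set these aside.

Call a remaining interval *exceptional* if $|D|<\sqrt{tw}$ on it, or if its cell has $G_B>c_3\sqrt{t/w}$, where $c_3$ is a small constant. By Remez's inequality and the bound on the average of $G_B$, the proportion of exceptional intervals is at most $C(w/t)^{c_2}$. By (A4), each of them contributes to $M'(P)$ with probability at most $C\pi_n$.

On any other interval, $D$ has constant sign and $|D|>\sqrt{tw}$. By (A3) and Lemma A.2(a), the inequality $|e_{z,\zeta}(P)|\le2Aw$ then confines $W_{z,\zeta}$ to an interval of length $4Aw$ at distance at least $\sqrt{tw}/2$ from 0. By (A4), the probability of a contribution is at most $C\pi_n(w/t)^{(1-\gamma')/2}$.

Hence $M'(P)$ is at most $2p$ plus a sum of independent Bernoulli variables with total mean $\mu\le C\lambda(w/t)^{c_2}$. Such a sum reaches $x$ with probability at most $(e\mu/x)^x$. For large $R$, it follows that

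$$P\{M'(P)\ge c_1\lambda\}\le\{C(w/t)^{c_2}\}^{c_1\lambda/2}\le(w/t)^{p+2}.$$

Take a $w$-net of $\mathcal P$ with at most $C(t/w)^{p+1}$ points within distance $t$ of $P_0$, for each $t\ge w$. Sum the last bound over dyadic shells. With probability at least $1-C/R$, every net point at distance at least $(R-1)w$ from $P_0$ has $M'<c_1\lambda$. Since $M(P)\le M'(P')$ whenever $\|P-P'\|\le w$, this event and (A5) imply

$$\|\tilde P-P_0\|\le Rw.\tag{A6}$$

Choose $R$ with $C/R\le\tau/6$. If $\omega_0=\omega$, then $w=\delta_n$ and the proof is complete.

*Step 2.* Let $\omega_0<\omega$. The design is equispaced, and each $I$ contains a bounded number of clusters. By the remark after (A4), with probability at least $1-\tau/6$ there are at most $C\lambda Q^{\gamma'}$ pairs $(z,\zeta)$ with $|e_{z,\zeta}(P_0)|\le3Qw$. Here $C$ does not depend on $Q$. Work on the intersection of this event with (A5) and (A6).

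For $D\in\mathcal P$, write $D_z=\sum_l|c_l|D(z_l)$. By Markov's polynomial inequality, $|D|\ge\|D\|/2$ on some part of $H$, so $|D_z|\ge\|D\|/2$ for all clusters in that part. Throughout the ball $\|P-P_0\|\le2Rw$:

* pairs with $|e_{z,\zeta}(P_0)|\le Aw$ have $\rho''=1$;
* pairs with $|e_{z,\zeta}(P_0)|>3Qw$ have $\rho''=0$;
* all other pairs have $\rho''\ge-(A+2R)/Q$.

The second derivative of the objective in direction $D$ is therefore at least

$$w^{-2}\|D\|^2\lambda\{c_1/4-C(A+2R)Q^{\gamma'-1}\}\ge c_1\lambda\|D\|^2/(8w^2),$$

once $Q$ is large enough. Since $P_0$ is feasible in Step 2, Taylor's formula with $D=\hat P-P_0$ gives

$$\frac{c_1\lambda}{16w}\|D\|^2\le\Big|\sum_{z,\zeta}\rho'\{e_{z,\zeta}(P_0)/w\}D_z\Big|.\tag{A7}$$

The sum is linear in $D$, so it suffices to bound it for the $p+1$ basis polynomials $\{(x-x_0)/h\}^i$. Define $e_{z,\zeta}(m)$ by (5), with $m$ in place of $P$. Symmetry of the errors shows that $e_{z,1}(m)$ and $-e_{z,-1}(m)$ have the same law. Thus $\sum_\zeta E\rho'\{e_{z,\zeta}(m)/w\}=0$.

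The function $\rho'$ is bounded, is 1-Lipschitz and vanishes outside $[-2Q,2Q]$. Replacing $m$ by $P_0$ therefore changes each term by $O(h^\beta/w)$, and only on an event of probability $O(\pi_n)$. So the sum has mean $O(\lambda h^\beta/w)$. By independence across intervals, its variance is $O(\lambda)$. Chebyshev's inequality, (A7) and (A2) now give

$$\|\hat P-P_0\|\le C(h^\beta+w\lambda^{-1/2})\le C\delta_n,$$

outside a further event of probability $\tau/6$. ∎

## Appendix 2. Lower bounds

We compare two regression functions under a common prior on $\sigma$, using the method of two fuzzy hypotheses (Tsybakov 2009, Section 2.7.4). We reveal roughly how close each error is to an endpoint. We then offset the change in $m$ by a shift of the prior that depends on this information. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

*The labels.* For integers $a\ge0$, let

$$\chi_a(t)=\cos\{\pi(a+\log_2t)/2\}\,1(|a+\log_2t|\le1).$$

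Then $\sum_a\chi_a^2=1$ on $(0,1]$. Given $\epsilon_i$, set $S_i=2^{-a}$ with probability $\chi_a^2(1-|\epsilon_i|)$. Let $\zeta_i=\operatorname{sgn}\epsilon_i$ if $a\ge1$, and let $\zeta_i$ be an independent fair sign if $a=0$. The $\zeta_i$ are independent fair signs, independent of all the $X_l$ and $S_l$. By (B), $P(S_i=2^{-a})\asymp2^{-a\gamma}$. Since $\gamma<2$,

$$P(S_i\le x)\le E\min(1,x^2/S_i^2)\le Cx^\gamma,\qquad x>0.\tag{A8}$$

Given the labels $(S_i,\zeta_i)$, let $\psi$ be the square root of the density of $\epsilon_i-\zeta_i$. It is Lipschitz on $\mathbb R$ and supported in $[-2S_i,2S_i]$. Moreover $\int\psi'^2\le C/S_i^2$, because $|\chi_a'|\le C2^a$ and $|(\log f)'(y)|\le C/(1-|y|)$.

The root density of $Y_i$ is $\sigma^{-1/2}\psi\{(y-\mu)/\sigma\}$, where $\mu=m+\zeta_i\sigma$. For $\sigma\in[1/2,3/2]$, its derivatives in $\mu$ and $\sigma$ have $L^2$ norms at most $C/S_i$ and $C$, respectively. A change $(\Delta m,\Delta\sigma)$ within this range therefore gives

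$$d_H^2\le C\Big\{\frac{(\Delta m+\zeta_i\Delta\sigma)^2}{S_i^2}+(\Delta\sigma)^2\Big\}\le C\Big\{\frac{(\Delta m+\zeta_i\Delta\sigma)^2}{S_i^2}+(\Delta m)^2\Big\}.\tag{A9}$$

*The prior.* Fix an integer $K>1/\gamma+2\lceil\alpha\rceil$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi=1$ on $[-1/2,1/2]$. The set of scales $\mathcal L$ consists of $b$ and $1/(4n)$ and, if $\alpha$ is not an integer, also of $b/2,b/4,\dots$. Put

$$g_\xi(x)=c_0\sum_{\ell\in\mathcal L}\sum_{a\in\mathbb Z}\sum_{q=0}^K\xi_{\ell aq}\,\ell^\alpha\varphi(x/\ell-a)(x/\ell-a)^q.$$

Let $\sigma=1+g_\xi$, where the coefficients are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

The derivatives of $g_\xi$ up to order $\lceil\alpha\rceil-1$ are bounded by $Cc_0$. With $s=\alpha-\lceil\alpha\rceil+1$, the increment of the last of them over a distance $x$ is at most

$$Cc_0\sum_{\ell\in\mathcal L}\ell^s\min(1,x/\ell)\le Cc_0x^s.$$

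For $s<1$ this follows by summing geometric series, and for $s=1$ there are only two terms. Hence, for small $c_0$, $\sigma$ satisfies (A) and takes values in $[1/2,3/2]$. Shifting the prior by a finitely supported vector $\xi'$ costs at most $C|\xi'|^2$ in $d_H^2$, where $|\cdot|$ is the Euclidean norm.

Define

$$\Lambda_i=\inf_\xi\Big[|\xi|^2+\sum_{l=1}^n\frac{\{1(l=i)-g_\xi(X_l)\}^2}{S_l^2}\Big],$$

where the infimum is over finitely supported real vectors. Let $\Lambda_i'$ be the same infimum under the constraint $g_\xi(X_i)=1$. Then $\Lambda_i\le\min(S_i^{-2},\Lambda_i')$, and $S_i$ is independent of $(X_i,\Lambda_i')$.

**Lemma A.3** *Let $\ell\in\mathcal L$, $\theta=(\ell/b)^{1+\alpha\gamma}\le1$ and $s\in\{1/2,1/4,\dots\}$. Suppose either that $j=1$, or that the design is equispaced, $2\le j\le\lceil\alpha\rceil$, $2n\ell\ge1$ and $s<(2n\ell)^{1-j}$. Then*

$$P\{\Lambda_i'>C(s\ell^\alpha)^{-2}\mid X_i\}\le C\theta^j(n\ell)^{\gamma j(j-1)}s^{1+\gamma(2j-1)}.$$

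*Proof* Put $y_l=(X_l-X_i)/(2\ell)$, and consider only indices $l\ne i$ with $|y_l|\le1$. The *class* of $l$ is the number $d\in\{1,1/2,\dots\}$ with $d/2<|y_l|\le d$. The expected number of indices of class $d$ is at most $Cn\ell d$. In the equispaced design, only classes $d\ge1/(2n\ell)$ occur.

For a sequence of distinct indices $l_1,\dots,l_q$ with classes $d_1,\dots,d_q$, let

$$P_q(y)=\prod_{a\le q}(1-y/y_{l_a}).$$

Call the sequence *open* if $q<K$ and $d_1\cdots d_q>s$. The empty sequence is open. For an open sequence, $|P_q|\le3^K/s$ on $[-1,1]$.

Multiply $P_q\{(x-X_i)/(2\ell)\}$ by a bump $\varphi(x/\ell-a)$ that equals 1 at $X_i$. The product is some $g_\xi$ with $g_\xi(X_i)=1$ and $|\xi|\le C/(s\ell^\alpha)$. It vanishes at $X_{l_1},\dots,X_{l_q}$ and outside $[X_i-2\ell,X_i+2\ell]$. Thus, on the event in the lemma with $C$ large enough, every open sequence satisfies

$$\sum_{l\notin\{l_1,\dots,l_q\}}\min\Big[1,\Big\{\frac{s\ell^\alpha P_q(y_l)}{S_l}\Big\}^2\Big]\ge1.$$

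Call a sequence *terminal* if it is not open but all its proper initial segments are. Apply the last inequality repeatedly, starting from the empty sequence. This bounds the indicator of the event by

$$\sum_{\text{terminal}}\ \prod_{a=1}^q\min\Big[1,\Big\{\frac{s\ell^\alpha P_{a-1}(y_{l_a})}{S_{l_a}}\Big\}^2\Big].$$

We have $|P_{a-1}(y_{l_a})|\le C\prod_{a'<a}\max(1,d_a/d_{a'})$. The indices are distinct and $n\ell^{1+\alpha\gamma}=\theta$. Independence and (A8) therefore bound the probability by

$$C\sum\theta^qs^{\gamma q}\prod_{a\le q}d_a\prod_{a'<a\le q}\max(1,d_a/d_{a'})^\gamma,\tag{A10}$$

where the sum is over the class tuples of terminal sequences.

Fix $d_1,\dots,d_{q-1}$. The summand at least doubles when $d_q$ doubles. The terms with $\prod_ad_a\le s$, if there are any, thus sum to at most twice the term with $\prod_ad_a=s$. In the equispaced design that term still has all $d_a\ge1/(2n\ell)$. Writing $x=s/\prod_ad_a$, it suffices to sum over tuples with either $x=1$, or $x<1$ and $q=K$. All these tuples have $q\ge j$. For $x=1$ and $j\ge2$, this follows from $s<(2n\ell)^{1-j}$.

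Sort each tuple so that $d_1\le\dots\le d_q$, at the cost of a factor $K!$. The last product in (A10) is then at most $\prod_ad_a^{\gamma(2a-1-q)}$. With $e_j=1+\gamma(2j-1)$, the summand is at most

$$\theta^jx^{\gamma q}\prod_ad_a^{1+\gamma(2a-1)}=\theta^js^{e_j}\,x^{\gamma q-e_j}\prod_{a\ne j}d_a^{2\gamma(a-j)}.$$

A sorted tuple of length $q$ is determined by the dyadic numbers $x$ and $d_a$, $a\ne j$. The sum over $x$ is bounded, since $\gamma K>e_j$. The sum over $d_a$ is bounded for $a>j$, and is at most $C(n\ell)^{2\gamma(j-a)}$ for $a<j$. As $\sum_{a<j}2\gamma(j-a)=\gamma j(j-1)$, the lemma follows. ∎

**Lemma A.4** *There is $C_1\ge1$ such that, for $0<\eta\le1$,*

$$P\{\Lambda_i>C_1(r\eta)^{-2}\mid X_i\}\le CT(\eta)/N.$$

*Proof* Here $T$ is defined as before (A1), for any value of $k_1$. The event requires $S_i<r\eta$, which has probability at most $C\eta^\gamma/N$. By independence, it is enough to show that

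$$\eta^\gamma P\{\Lambda_i'>C_1(r\eta)^{-2}\mid X_i\}\le CT(\eta).\tag{A11}$$

In the equispaced design, a single bump at scale $1/(4n)$ gives $\Lambda_i'\le Cn^{2\alpha}=C(rN^{-\alpha})^{-2}$. This settles the case $\eta<N^{-\alpha}$ for that design. In all other cases, write $\eta=N^{1-j}v^{\alpha_j}$ as in (A1).

If $j\le\alpha$, apply Lemma A.3 with $\ell=b$ and $s$ comparable to a small multiple of $\eta$. The left side of (A11) is at most

$$CN^{\gamma j(j-1)}\eta^{1+2\gamma j}=CT(\eta).$$

If $j>\alpha$, then $\alpha$ is not an integer. Choose $\ell\in\mathcal L\cap[bv,2bv]$, and $s$ comparable to a small multiple of $(Nv)^{1-j}$. Then $s\ell^\alpha\asymp r\eta$, and the left side of (A11) is at most

$$C\eta^\gamma v^{j(1+\alpha\gamma)}(Nv)^{-(j-1)\{1+\gamma(j-1)\}}=CN^{-(j-1)(1+\gamma j)}v^{1+\gamma\alpha+\gamma j\alpha_j}.$$

By (7) and (A1), this equals $CT(\eta)$. ∎

*Proof of (L)* Let $m_0=0$ and $m_1(x)=\delta\varphi\{(x-x_0)/h_n\}$, where $\delta=c_*\delta_n$. For small $c_*$, both functions satisfy (A). Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of the data and labels, with $\sigma$ drawn from the prior. The design and labels have the same law under both.

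Condition on the design and on the $S_l$. Choose vectors $\xi^{(i)}$ that attain $\Lambda_i$ up to a factor 2. Given also the signs, put

$$\xi'=-\sum_i\zeta_im_1(X_i)\xi^{(i)}.$$

Compare the joint law of $(\xi,Y)$ under $m_0$ with that of $(\xi-\xi',Y)$ under $m_1$. Their Hellinger affinity is at least the affinity of the two priors multiplied by the smallest conditional affinity on their common support. Marginalisation can only increase the affinity. By (A9), the conditional squared Hellinger distance between the two laws of $Y$ is therefore at most

$$C\Big[|\xi'|^2+\sum_l\frac{\{m_1(X_l)+\zeta_lg_{\xi'}(X_l)\}^2}{S_l^2}+\sum_lm_1(X_l)^2\Big].$$

Now

$$m_1(X_l)+\zeta_lg_{\xi'}(X_l)=\zeta_l\sum_i\zeta_im_1(X_i)\{1(l=i)-g_{\xi^{(i)}}(X_l)\}.$$

Averaging over the signs removes all cross terms and leaves at most $C\sum_im_1(X_i)^2(\Lambda_i+1)$. Since $d_H^2\le2$, we obtain

$$d_H^2(\mathbb P_0,\mathbb P_1)\le C\sum_iE\big[1(|X_i-x_0|\le h_n)\{\min(1,\delta^2\Lambda_i)+\delta^2\}\big].\tag{A12}$$

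Put $t=\delta/r=c_*N^{-\omega}$. By (A8),

$$\delta^2+\delta^2E\min(S_i^{-2},C_1r^{-2})\le C\delta^2r^{\gamma-2}=Ct^2/N.$$

This handles the event $\Lambda_i\le C_1r^{-2}$. On its complement we integrate the tail bound of Lemma A.4. As $nh_n/N=h_n/b$, (A12) gives

$$d_H^2(\mathbb P_0,\mathbb P_1)\le C\frac{h_n}b\,t^2\Big\{1+\int_t^1\frac{T(\eta)}{\eta^2}\frac{d\eta}\eta\Big\}.\tag{A13}$$

Where it is nonzero, $T(\eta)/\eta^2$ consists of finitely many power pieces, with exponents $k_j-2$. If none of these exponents vanishes, the expression in braces is at most $C\sup_{t\le\eta\le1}T(\eta)/\eta^2$. Write $t=N^{-x}$. Since $k$ is nondecreasing and $k\ge1$,

$$t^2\sup_{t\le\eta\le1}\frac{T(\eta)}{\eta^2}=N^{-\Phi(x)}\le c_*N^{-\Phi(\omega)}=c_*\frac b{h_n}.$$

Hence $d_H^2(\mathbb P_0,\mathbb P_1)\le Cc_*$.

For small $c_*$, the total variation distance is at most $1/3$. Every estimator then errs by at least $\delta/2$ with probability at least $1/3$ under one of the two mixtures, and hence under some allowed $(m,\sigma)$.

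If $k$ takes the value 2, the bound on (A13) acquires a factor $C\log n$. Taking $c_*=c/\log n$ absorbs it. Together with Appendix 1, this proves Theorems 3.1 and 3.2. ∎

## Appendix 3. Remaining proofs

*Proof of Corollary 3.1* The exponent $\nu_0$ corresponds to $\Phi(x)=2x$, and $\gamma<\gamma_c$ is equivalent to $k_1<2$. If $k_1\ge2$, both designs have $\Phi(x)=2x$. If $k_1<2$, both have $\Phi(x)<2x$ for $x>0$. In that case the two functions $\Phi$ agree up to $\min(\alpha,1)$, and the equispaced one is strictly larger afterwards. The solutions of (8) therefore differ exactly when the random design solution exceeds $\min(\alpha,1)$. This is the stated inequality. ∎

*Proof of Corollary 3.2* The function

$$F(\gamma,x)=\Phi(x)+x/\beta-(1/\alpha-1/\beta)/\gamma$$

is continuous and strictly increasing in each argument. Thus $\omega$ is continuous and strictly decreasing in $\gamma$. It is less than 1 at $\gamma=1/2$ and tends to infinity as $\gamma\to0$. This defines the $\gamma_j$.

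Since $\Phi(j)\ge j$, we have $\gamma_j<1/(\alpha j)$. Together with $\gamma_1<1/2$, this shows that $k_j<2$ at $\gamma_j$. Hence $\partial F/\partial x$ jumps at $(\gamma_j,j)$, while $\partial F/\partial\gamma$ has a single positive limit there. At $\gamma=1/2$, it is $\partial F/\partial\gamma$ that jumps, while $\partial F/\partial x$ is continuous. Implicit differentiation gives corners of $\omega$, and so of $\nu$.

For $\gamma\le\gamma_\alpha$, we have $\Phi(\omega)=2\omega-\alpha\{1-\gamma(\alpha+1)\}$. Substitution in (8) and (9) gives the formula. ∎

*Proof of Theorem 3.3* Choose $a>0$ so small that $(1-a)\min(\alpha,1)>a/\min\Gamma$. With probability tending to 1, $\mathcal D_3$ has $q\asymp n^a$ design points in $[0,n^{a-1}]$. On this interval, $m$ and $\sigma$ vary by $o(q^{-1/\gamma})$.

Let $\Delta$ be the gap between the two largest responses there. Up to $o(q^{-1/\gamma})$, it equals $\sigma(0)$ times the gap between the two largest errors. The two smallest of $q$ independent uniform variables, and their difference, are of exact order $1/q$ in probability. By (B), the derivative of the error quantile function at $1-x$ is of order $x^{1/\gamma-1}$ for $x\le1/2$. Thus $q^{1/\gamma}\Delta$ is bounded away from 0 and $\infty$ in probability, uniformly over the model.

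Let $\hat\gamma$ be a point of $\Gamma$ nearest to $a\log n/\log(1/\Delta)$. For large $n$, with probability at least $1-\tau/2$,

$$|\hat\gamma-\gamma|\le C/\log n.$$

Condition on such a $\mathcal D_3$, and tune the estimator with $\hat\gamma$.

Every tuning length $x$ is a bounded power of $n$, so $x^{\hat\gamma}\asymp x^\gamma$. The relation $nbr^\gamma=1$, the bounds on the two factors of $\pi_n$, and (A2) therefore hold up to constants with the true $\gamma$. The other relations between the tuning parameters used in Appendix 1 do not involve $\gamma$.

If clusters are used, then $\hat\gamma<1/(2j)$. This keeps $\gamma(j+1)$ bounded away from 1, directly for $j\ge2$ and by the assumption on $\Gamma$ for $j=1$. The constants in Appendix 1 can thus be chosen uniformly over $\Gamma$. That argument gives an error of at most $Cn^{-\nu(\hat\gamma)}$ outside an event of probability $\tau/2+o(1)$.

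Finally, $\nu$ is locally Lipschitz in $\gamma$, by (8), (9) and $\Phi'\ge1$. Hence $n^{-\nu(\hat\gamma)}\le Cn^{-\nu(\gamma)}$. ∎
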